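\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\B}{\mathbb{B}}
\newcommand{\TNN}{\mathbf{TNN}}
\newcommand{\ket}[1]{\lvert #1\rangle}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{Tunable Quantum Neural Networks\\ Learn Boolean Functions in Two Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pham Ngoc and Wiklicky proved that their tunable quantum neural network, trained on a superposition of all $n$-bit inputs, learns any Boolean function within $n+1$ updates. We give a simpler proof, which also lowers the bound to two. An input is misclassified after an update exactly when an odd number of its proper subsets were misclassified before it. When this rule is applied twice, every initial error is counted an even number of times, so no error remains. The proof uses no induction and no outside result, and it yields the existence and uniqueness of the algebraic normal form as a by-product. The bound of two is sharp for every $n\geq 1$.
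\end{abstract}

\section{Introduction}
A neural network is trained by repeatedly correcting its parameters, and the number of corrections is a basic measure of the cost of learning. For quantum networks that compute Boolean functions, this number can be studied algebraically, because a polynomial over the field with two elements translates directly into a circuit of multi-controlled $\mathbf{X}$ gates \cite{Younes2004,Bogdanov2019}.

Pham Ngoc and Wiklicky \cite{PW2020} turned this translation into a trainable network with one gate for each input. At every update, their algorithm switches the gates of all the misclassified inputs. Their main result \cite[Theorems 5.1 and 5.2]{PW2020} is that, on a superposition of all the inputs, the algorithm stops within $n+1$ updates and returns the circuit of the algebraic normal form of the target. They also report, without proof, that ideal simulations up to $n=10$ never took more than two updates. The network was later studied in other learning models \cite{PTW2023,PW2023} and in the thesis \cite{Thesis2023}.\footnote{We could not consult the full texts of \cite{PW2023,Thesis2023} and claim no priority over them. The proof in \cite{PW2020} is the only earlier proof of the theorem known to us.}

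The proof in \cite{PW2020} follows the gates. Nested inductions show that they reach their final values one Hamming weight at a time. Correctness is then deduced from a group isomorphism between functions and circuits, which rests on a separate proof that the normal form is unique.

Here we follow the errors instead. They evolve by a parity rule that involves neither the target nor the values of the gates, and substituting this rule into itself gives zero. This single computation replaces the inductions, makes the isomorphism unnecessary, and proves for all $n$ the bound seen in the simulations.

The algebra behind the computation is known. It is a form of the classical fact that the binary M\"obius transform $\mu$ is an involution. This fact is mentioned in \cite[Example 2.1]{PW2020}, but is not used there to analyse the algorithm. The operator $g\mapsto g\oplus\mu(g)$ and the vanishing of its square appear in the theory of coincident functions of Pieprzyk, Wang and Zhang \cite{Pieprzyk2011} and of Barbier, Cheballah and Le Bars \cite[Section 3.2, Propositions 21 and 23]{Barbier2015}. Computing the powers of such an operator by counting chains is also standard \cite[Section 4.5.3]{Ardila2014}. Our contribution is to observe that an update applies exactly this operator to the errors. Everything we use is proved below.

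\section{Boolean Functions and the Algebraic Normal Form}
Let $\B=\{0,1\}$, with addition modulo $2$ written $\oplus$. We identify a string $x=x_0\ldots x_{n-1}\in\B^n$ with the set $\{i \mid x_i=1\}$, so that $|x|$ is its Hamming weight. The monomial $m_u(x)=\prod_{i\in u}x_i$ equals $1$ exactly when $u\subseteq x$. A family of bits $c=(c_u)_{u\in\B^n}$ therefore defines the function
$$
    h_c(x)=\bigoplus_{u\in\B^n}c_u\,m_u(x)=\bigoplus_{u\subseteq x}c_u .
$$
We call $c$ an \emph{algebraic normal form} (ANF) of $f\colon\B^n\to\B$ if $h_c=f$. We assume neither that an ANF exists nor that it is unique.

\section{The Tunable Quantum Neural Network}
The network of \cite{PW2020} acts on $n$ input qubits and one read-out qubit. For $u\in\B^n$, the gate $\mathbf{C}_u$ applies $\mathbf{X}$ to the read-out, with the input qubits indexed by $u$ as controls. On a basis state $\ket{x}\ket{q}$, it thus preserves $x$ and flips $q$ exactly when $u\subseteq x$.

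A \emph{network} contains one gate $\mathbf{G}_u\in\{\mathbf{I},\mathbf{C}_u\}$ for each $u\in\B^n$. We write $\mathbf{G}_u=\mathbf{C}_u^{c_u}$ with $c_u\in\B$. The flips add up modulo $2$, whatever the order of the gates, so
\begin{equation}\label{eq:net}
    \TNN_c=\prod_{u\in\B^n}\mathbf{C}_u^{c_u}
    \qquad\text{satisfies}\qquad
    \TNN_c\ket{x}\ket{q}=\ket{x}\ket{q\oplus h_c(x)} .
\end{equation}
To \emph{switch} $\mathbf{G}_u$ is to replace $c_u$ by $c_u\oplus 1$.

\section{The Learning Algorithm}\label{sec:alg}
Fix a target $f\colon\B^n\to\B$ and a state $\ket{\Psi}=\sum_{x\in\B^n}a_x\ket{x}\ket{0}$. As in the theorem of \cite{PW2020}, the learner has an exact operation, called $qt$, which returns the misclassified inputs of the current network $\TNN$:
$$
    E=\bigl\{x\in\B^n \bigm| a_x\neq 0,\ \TNN\ket{x}\ket{0}=\ket{x}\ket{1\oplus f(x)}\bigr\}.
$$
The algorithm repeats two steps:
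\begin{itemize}
    \item Obtain $E$, and stop if it is empty.
    \item Otherwise perform an \emph{update}: switch $\mathbf{G}_u$ for every $u\in E$.
\end{itemize}
In \cite{PW2020} all the gates start at $\mathbf{I}$, but we allow any initial network. Let $E^{(k)}$ be the set $E$ after $k$ updates, and let $e_k\colon\B^n\to\B$ be its indicator function. An update with $E=\varnothing$ would change nothing, so these are defined for all $k\geq0$.

Throughout this section $\ket{\Psi}$ contains all the inputs, meaning that $a_x\neq0$ for every $x$.

\subsection{Example}
The run in \cite[Section 5.1]{PW2020} has $n=3$ and produces
$$
    E^{(0)}=\{010,100,111\},\qquad E^{(1)}=\{011,101\},\qquad E^{(2)}=\varnothing .
$$
Each set can be read off the previous one without looking at the circuit. The inputs $011$ and $101$ strictly contain one member of $E^{(0)}$ each, the inputs $110$ and $111$ strictly contain two, and the others none. The odd counts give $E^{(1)}$. Next, only $111$ strictly contains a member of $E^{(1)}$. It contains both, so no count is odd and $E^{(2)}$ is empty.

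\subsection{Proof of Termination and Correctness}
We first show that the rule seen in the example always holds.

\begin{lemma}\label{lem:rule}
For all $k\geq0$ and $x\in\B^n$,
$$
    e_{k+1}(x)=\bigoplus_{u\subsetneq x}e_k(u).
$$
\end{lemma}
\begin{proof}
Switching $\mathbf{G}_u$ flips the output at $x$ exactly when $u\subseteq x$, and each flip turns a right output into a wrong one or conversely. Hence $e_{k+1}(x)=e_k(x)\oplus\bigoplus_{u\subseteq x}e_k(u)$, and the term $u=x$ cancels $e_k(x)$.
\end{proof}

Using the lemma twice gives termination.

\begin{thrm}\label{th:termination}
For every target and every initial network, the algorithm stops after at most $\min(2,n+1)$ updates.
\end{thrm}
\begin{proof}
If $u\subsetneq x$, the number of sets strictly between $u$ and $x$ is $2^{|x|-|u|}-2$, which is even. So for every $x$,
$$
    e_2(x)=\bigoplus_{v\subsetneq x}\ \bigoplus_{u\subsetneq v}e_0(u)
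          =\bigoplus_{u\subsetneq x}\bigl(2^{|x|-|u|}-2\bigr)\,e_0(u)=0 .
$$
If $n=0$, the only input has no proper subset, so already $e_1=0$.
\end{proof}

It remains to identify the final circuit.

\begin{thrm}\label{th:correctness}
Every $f\colon\B^n\to\B$ has exactly one ANF $c^f$. On the target $f$, the algorithm returns the circuit $\Phi(f):=\TNN_{c^f}$, which maps $\ket{x}\ket{q}$ to $\ket{x}\ket{q\oplus f(x)}$.
\end{thrm}
\begin{proof}
The algorithm stops at a network $\TNN_c$ with $E=\varnothing$, which by (\ref{eq:net}) means $h_c=f$. Since $f$ is arbitrary, the map $c\mapsto h_c$ is onto. Its domain and codomain both have $2^{2^n}$ elements, so it is a bijection. Thus $c$ is the only ANF of $f$, and (\ref{eq:net}) gives the action of the circuit.
\end{proof}

This completes the proof of \cite[Theorems 5.1 and 5.2]{PW2020}. The isomorphism of \cite[Theorem 3.1]{PW2020} is now a consequence. Indeed, the action on basis states shows that $\Phi$ is injective, that $\Phi(f\oplus g)=\Phi(f)\Phi(g)$ and that $\Phi(m_u)=\mathbf{C}_u$. As the monomials generate all functions, the image of $\Phi$ is the group generated by the gates $\mathbf{C}_u$.

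\section{Analysis of the Number of Updates}
The two statements of this section concern sharpness and play no part in the proof above. In both, all the gates start at $\mathbf{I}$. The first shows that the second update is needed for almost every target. The targets that avoid it are the coincident functions, which were counted in \cite{Pieprzyk2011}.

\begin{prop}\label{pr:count}
Let $n\geq1$ and let $\ket{\Psi}$ contain all the inputs. Exactly $2^{2^{n-1}}$ of the $2^{2^n}$ targets are learnt in at most one update. All the others take exactly two.
\end{prop}
\begin{proof}
See Appendix \ref{ap:proofs}.
\end{proof}

The second shows that $n+1$ is the exact worst case once inputs may be missing from the superposition.

\begin{prop}\label{pr:partial}
For an arbitrary $\ket{\Psi}$, the algorithm stops within $n+1$ updates, and the function computed by the final network agrees with $f$ on $S=\{x \mid a_x\neq0\}$. For every $n$, some choice of $\ket{\Psi}$ and $f$ requires $n+1$ updates.
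\end{prop}
\begin{proof}
See Appendix \ref{ap:proofs}.
\end{proof}

\section{Conclusion}
The learning theorem for tunable quantum neural networks reduces to two facts: an update replaces the error at $x$ by the parity of the errors strictly below $x$, and $2^d-2$ is even for $d\geq1$. Together they give termination in two updates, and a count then identifies the final circuit.

Like the original theorem, ours counts updates and treats $qt$ as exact, so it does not reduce the cost of estimating $E$ from measurements. However, since the initial network is arbitrary, any two consecutive exact updates produce the correct circuit, whatever estimation errors came before them.

\begin{thebibliography}{9}

\bibitem{Younes2004}
A.~Younes and J.~F. Miller.
\newblock Representation of Boolean quantum circuits as Reed--Muller expansions.
\newblock {\em International Journal of Electronics}, 91(7):431--444, 2004.

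\bibitem{Bogdanov2019}
Y.~I. Bogdanov, N.~A. Bogdanova, D.~V. Fastovets, and V.~F. Lukichev.
\newblock Representation of Boolean functions in terms of quantum computation.
\newblock In {\em International Conference on Micro- and Nano-Electronics 2018}, volume 11022. SPIE, 2019.

\bibitem{PW2020}
V.~Pham Ngoc and H.~Wiklicky.
\newblock Tunable quantum neural networks for Boolean functions.
\newblock arXiv:2003.14122, 2020.

\bibitem{PTW2023}
V.~Pham Ngoc, D.~Tuckey, and H.~Wiklicky.
\newblock Tunable quantum neural networks in the QPAC-learning framework.
\newblock {\em EPTCS}, 394:221--235, 2023. arXiv:2205.01514.

\bibitem{PW2023}
V.~Pham Ngoc and H.~Wiklicky.
\newblock Exact learning with tunable quantum neural networks and a quantum example oracle.
\newblock Preprint, 2023.

\bibitem{Thesis2023}
V.~Pham Ngoc.
\newblock {\em Learning Boolean Functions with Multi-Controlled X Gates}.
\newblock PhD thesis, Imperial College London, 2023.

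\bibitem{Pieprzyk2011}
J.~Pieprzyk, H.~Wang, and X.-M. Zhang.
\newblock M\"obius transforms, coincident Boolean functions and non-coincidence property of Boolean functions.
\newblock {\em International Journal of Computer Mathematics}, 88(7):1398--1416, 2011.

\bibitem{Barbier2015}
M.~Barbier, H.~Cheballah, and J.-M. Le~Bars.
\newblock Properties and constructions of coincident functions.
\newblock arXiv:1507.05316, 2015.

\bibitem{Ardila2014}
F.~Ardila.
\newblock Algebraic and geometric methods in enumerative combinatorics.
\newblock arXiv:1409.2562, 2014.

\end{thebibliography}

\appendix
\section{Proofs}\label{ap:proofs}

\begin{proof}[Proof of Proposition \ref{pr:count}]
The Boolean functions form a vector space of dimension $2^n$ over $\B$. Let $N$ be the linear map given by $(Ng)(x)=\bigoplus_{u\subsetneq x}g(u)$. Since $e_0=f$, Lemma \ref{lem:rule} gives $e_k=N^kf$. So $f$ is learnt in at most one update exactly when $f\in\ker N$. Theorem \ref{th:termination} gives $N^2=0$, so the image of $N$ lies in its kernel and $\operatorname{rank}N\leq2^{n-1}$.

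For the reverse inequality, consider the functions $g$ that vanish on all sets containing the index $0$. They form a subspace of dimension $2^{n-1}$. For such a $g$ and any $x\subseteq\{1,\ldots,n-1\}$,
$$
    (Ng)(x\cup\{0\})=\bigoplus_{u\subseteq x}g(u).
$$
By the uniqueness of the ANF in $n-1$ variables, these values determine $g$. Hence $N$ is injective on this subspace. It follows that $\operatorname{rank}N=2^{n-1}$ and $\dim\ker N=2^{n-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:partial}]
We have $E^{(k)}\subseteq S$, and the proof of Lemma \ref{lem:rule} applies unchanged to every $x\in S$. Each member of $E^{(k+1)}$ therefore strictly contains a member of $E^{(k)}$. So all members of $E^{(k)}$ have size at least $k$, and $E^{(n+1)}=\varnothing$. By the definition of $E$, the network is then correct on $S$.

Now let $S$ be a chain $s_0\subsetneq s_1\subsetneq\cdots\subsetneq s_n$ with $|s_k|=k$, and let $f$ be the constant $1$. Then $s_0\in E^{(0)}$. Suppose that $s_k\in E^{(k)}$ with $k<n$. By the bound on sizes, $s_k$ is the only member of $E^{(k)}$ strictly contained in $s_{k+1}$, so $s_{k+1}\in E^{(k+1)}$. Thus $E^{(0)},\ldots,E^{(n)}$ are all non-empty, and the algorithm performs $n+1$ updates.
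\end{proof}

\end{document}
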